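# How Much Can Memory Accelerate the Estimating Sequences? Lower Bounds Under Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterations of an estimating sequence method use the smoothness of a $\mu$-strongly convex objective through one fact: a step along the negative gradient lowers it by at least $\|\nabla f\|^2/(2L)$. We study deterministic first-order methods in high dimension when this fact, assumed at every point, replaces $L$-smoothness. We write the worst-case error after $N$ gradients as $\exp(-cN/\sqrt\kappa)$ and let $\kappa=L/\mu\to\infty$. If the step length is unrestricted, we prove that the best exponent is $c=1$, even with free exact line searches. The Fast Gradient Method attains it, so no memory term can improve this exponent through an argument that ignores the step length. If the step size is $\eta/L$ with $1\le\eta\ll\sqrt\kappa$, a memory term attains $c=\sqrt2$, and no method exceeds $\sqrt{2+1/\eta}$. Thus the exponent $\sqrt2$ announced by Dosti, Vorobyov and Charalambous is optimal for $1\ll\eta\ll\sqrt\kappa$. For $\eta=1$ a gap remains, but the exponent $2$ of the $L$-smooth class is ruled out.

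## I. Introduction

Many estimation and learning tasks reduce to the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1}$$

where $f$ is differentiable, $\mu$-strongly convex and accessed through a first-order oracle. We denote its minimizer by $x^*$ and its minimum by $f^*$. If $\nabla f$ is $L$-Lipschitz, the Fast Gradient Method (FGM) [2], [3] has an error bound that contracts by $1-1/\sqrt\kappa$ per iteration, where $\kappa=L/\mu$. The order $\sqrt\kappa$ cannot be improved in high dimension [4]. What can be improved is the *exponent* $c$ in the error $\exp(-cN/\sqrt\kappa)$.

The estimating sequence analysis of FGM gives $c=1$. It rests on the lower bound

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\mu2\|x-y\|^2\tag{2}$$

and on the sufficient decrease

$$f(x_{k+1})\le f(y_k)-\tfrac1{2L}\|\nabla f(y_k)\|^2.\tag{3}$$

The general scheme in [3, Sec. 2.2] accepts any $x_{k+1}$ that satisfies (3), such as the result of a line search. The same two inequalities drive geometric descent [5] and optimal quadratic averaging [6].

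Dosti, Vorobyov and Charalambous [1] generalize the estimating functions by subtracting a memory term $\psi_k$. From (2) and (3), they derive the exponent $\sqrt2$. They leave open how much more can be gained from better weights or other forms of $\psi_k$.

For $L$-smooth functions, the best exponent is $2$. It is attained by the Triple Momentum Method (TMM) [7] and by the method in [8], and the matching lower bound is due to Drori and Taylor [9]; see also [10]. The proofs in [7], [8] use inequalities stronger than (2) and (3). The exact asymptotic rate of constant-momentum FGM on this class is found in [11]. The exponent $\sqrt2$ is reached or approached by related methods in [12]–[14].

Less is known about what weaker assumptions allow. Park and Ryu [15] optimize methods together with proofs that may use only a prescribed list of inequalities. Goujaud, Taylor and Dieuleveut [16] find optimal methods for convex functions with a quadratic upper bound. To our knowledge, the only lower bound on the error available under (2) and (3) is the one inherited from [9], which leaves the whole interval $1\le c\le2$ open.

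We therefore ask: "What is the best exponent that (2) and (3) can support, whatever memory is used?" Our contributions are listed below. The lower bounds concern deterministic methods in dimension at least $2N+2$, and the exponents are limits as $\kappa\to\infty$.

- When (3) is obtained by a line search, we prove that the optimal exponent is $1$. Consequently, the derivation in [1] cannot be completed without using where $x_{k+1}$ lies.
- When (3) holds with the step size $\eta/L$, where $1\le\eta\ll\sqrt\kappa$, we prove that no method exceeds $\sqrt{2+1/\eta}$. In particular, the exponent of TMM cannot be derived from (2) and (3).
- In the same range, we give a method with one memory term that attains $\sqrt2$. This is optimal when also $\eta\to\infty$.
- Our hard functions satisfy (3) at every point, and their gradients are $CL$-Lipschitz with $C$ independent of $\kappa$ and $N$. The bounds therefore also cover proofs that invoke (2) and (3) at points the method never visits.

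Section II fixes the model and explains the idea. Section III builds the hard functions, and Section IV states the lower and upper bounds. Section V lists what remains open. The proofs are in the appendices.

## II. Preliminaries and Intuition

**Definition 1.** For $\eta\ge1$, the class $\mathcal D_\eta$ consists of the differentiable $\mu$-strongly convex functions such that

$$f\big(x-\tfrac\eta L\nabla f(x)\big)\le f(x)-\tfrac1{2L}\|\nabla f(x)\|^2\quad\text{for all }x.\tag{4}$$

The class $\mathcal D_{\rm ls}$ is defined in the same way, except that $\eta\ge0$ may depend on $x$.

Every $L$-smooth, $\mu$-strongly convex function lies in $\mathcal D_1$, and $\mathcal D_\eta\subset\mathcal D_{\rm ls}$. Condition (4) says that the step size $\eta/L$ always passes the Armijo test with constant $1/(2\eta)$.

**Definition 2.** An *$N$-step method* is a deterministic procedure that knows the class and a starting point $x_0$. For $k=0,\dots,N-1$, it chooses any point $y_k$ and receives $f(y_k)$ and $\nabla f(y_k)$. It then also receives the values of $f$ on all of

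$$x_0+\operatorname{span}\{y_i-x_0,\ \nabla f(y_i):i\le k\}.$$

Finally, it outputs any point $\hat x$.

This model allows unlimited memory, adaptive weights, restarts, and exact line or subspace searches. For a class $\mathcal C$, let $\mathcal E_N(\mathcal C)$ be the infimum over $N$-step methods of the worst ratio $(f(\hat x)-f^*)/(f(x_0)-f^*)$. The worst case is taken over all dimensions, all $f\in\mathcal C$ and all $x_0\ne x^*$. The optimal exponent is

$$c(\mathcal C)=\limsup_{N\to\infty}\ -\frac{\sqrt\kappa}N\ln\mathcal E_N(\mathcal C).$$

We write $R_0=\|x_0-x^*\|$. The coordinates of a point $x$ are $x^{(j)}$, and $w_+$ is the coordinatewise positive part of $w$.

To see why the step length matters, take $L=1$. Consider $\frac\mu2\|x\|^2$ plus a maximum of affine pieces, where each gradient reveals one more coordinate. Suppose that the current gradient is $me_k$ and that coordinate $k$ is at distance $d$ from its optimal value.

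A short step barely changes the quadratic term. The decrease $m^2/2$ must then come from the gap between the current piece and the next. Smoothness would require twice this gap, which accounts for the difference between the exponents $\sqrt2$ and $2$. A long step can instead gain $\mu d^2/2$ from the quadratic term. If $m=\sqrt\mu\,d$, no gap is needed at all, and the exponent falls to $1$.

The difficulty is that a maximum of affine pieces can violate (4) near its kinks, where a method is free to query. Making it $L$-smooth would only recover the exponent $2$. We instead give each coordinate two pieces. One is sharp and matters only while the coordinate is far from optimal. The other is heavily smoothed and takes over afterwards. For short steps, we also combine the sharp pieces through a maximum that treats earlier and later coordinates differently.

## III. The Proposed Construction

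We start with this ordered maximum. For $\lambda>0$ and $\omega\in[0,1]$, let

$$H_j(w)=(w_j)_+^2+\omega\sum_{i<j}(w_i)_+^2,\qquad F_{\lambda,\omega}(w)=\frac\lambda2\max_jH_j(w).$$

The function $F_{\lambda,\omega}$ is convex and nondecreasing in each coordinate. It has sufficient decrease even at its kinks.

**Lemma 1.** *If $0<\eta\lambda\le1$, then every $h\in\partial F_{\lambda,\omega}(w)$ satisfies*

$$F_{\lambda,\omega}(w_+-\eta h)\le F_{\lambda,\omega}(w)-\frac{\omega\eta(2-\eta\lambda)}2\|h\|^2.$$

*Proof.* See Appendix A.

By scaling $f$, we may take $L=1$, so that $\mu=1/\kappa$. Fix $\varepsilon\in(0,1)$. We treat long and short steps together, with the following parameters.

| | Case I (long step) | Case II (short step) |
|---|---|---|
| step | $\eta=\mu^{-1/2}$ | $1\le\eta\le\theta_0\mu^{-1/2}$ |
| $c$ | $1+\varepsilon$ | $(1+\varepsilon)\sqrt{2+1/\eta}$ |
| $\chi$ | $1$ | $1/2$ |
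| $\sigma$ | $1/\delta$ | $\eta/\delta$ |
| $F(w)$ | $0$ if $w\le0$, and $+\infty$ otherwise | $F_{\lambda,\omega}(w)$ |

In Case II, we take

$$\lambda=\frac1\eta\Big(1-\frac1{4\eta}\Big),\qquad\omega=\frac{4\vartheta}{4\eta+1},\qquad\vartheta=(1+6\delta)(1+\delta)^2,$$

so that $\omega\eta(2-\eta\lambda)=\vartheta$. In both cases, we set

$$\nu=\frac{\delta^2}4,\qquad q=\frac\mu{1-\nu\mu},\qquad a=c\sqrt\mu,\qquad r=1-a,\qquad\zeta=\frac q{\chi a}.$$

**Order of choices.** First, $\delta>0$ is chosen small in terms of $\varepsilon$. Then $\mu$ in Case I, or $\theta_0$ in Case II, is chosen small in terms of $\varepsilon$ and $\delta$. The symbol $o(1)$ refers to this last choice and is uniform in $N$, $\eta$ and $x$. Constants in $O(\delta)$ are absolute. The quantities $a$, $\eta q$ and $\sigma\zeta$ are $o(1)$ in both cases. In Case II, so are $\eta^2q$, $\eta a$ and $\eta\zeta$.

We work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$. Let $d_j=r^{j/2}$ for $j<N$, let $d_N=(r^N/a)^{1/2}$, and let $z_j=\sum_{i\ge j}d_ie_i$. The starting point will be $z_0$. We have

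$$\|z_j\|^2=r^j/a,\qquad q\|z_j\|^2=\chi\zeta r^j.\tag{5}$$

For $0\le j<N$, put $m_j=\zeta d_j$ and define

$$A_j(x)=m_jx^{(j)}-q\langle z_j,x\rangle,\qquad B_j(x)=A_j(x)+\delta m_j\big(x^{(j)}-(1-\delta)d_j\big).$$

The slopes of the $A_j$ follow the geometry of the hard instance in [9]. The $B_j$ are the sharp pieces. For a scalar $\tau$, let

$$u_j=\frac{A_j(x)-\tau}{m_j},\qquad w_j=\frac{B_j(x)-\tau}{m_j},\qquad E(u)=\frac{\|u_+\|^2}{2\sigma},$$

and define

$$G(x)=\min_{\tau\ge0}\{\tau+E(u)+F(w)\},\qquad f_0(x)=\frac q2\|x\|^2+G(x).\tag{6}$$

The function $G$ is finite, convex and nonnegative, and $G(0)=0$. As in [17], we smooth by infimal convolution:

$$f_\nu(y)=\min_p\Big\{f_0(p)+\frac1{2\nu}\|y-p\|^2\Big\}.\tag{7}$$

By the standard properties of the Moreau envelope, $f_\nu$ has a $(1/\nu)$-Lipschitz gradient and is strongly convex with parameter $q/(1+\nu q)=\mu$. Its minimum is $f_\nu(0)=0$. If $p$ attains the minimum in (7), then $\nabla f_\nu(y)=(y-p)/\nu\in\partial f_0(p)$.

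We call an index $j<N$ *high* at $x$ if $x^{(j)}\ge(1-2\delta)d_j$, and *low* otherwise. The next lemma shows that a sharp piece can act only where the function value is large enough to pay for it.

**Lemma 2.** *Let $s\in\partial G(x)$, and let $\tau$ attain the minimum in (6). There is $h\in\partial F(w)$, with $h\ge0$, such that $s=s^A+s^B$, where*

$$s^A=\sum_j\frac{(u_j)_+}{\sigma m_j}\nabla A_j,\qquad s^B=\sum_j\frac{h_j}{m_j}\nabla B_j.$$

*The coefficients in these two sums add up to at most $1$. Moreover:*

*(a) $A_j(x)-\tau\le\frac{\delta^2}2\zeta d_j^2$ for all $j$.*

*(b) If $j$ is low, then $B_j(x)-\tau\le-\frac{\delta^2}2\zeta d_j^2$ and $h_j=0$.*

*(c) If $j$ is high, then $\phi:=\tau+\frac q2\|x\|^2\ge(1-\frac\chi2-3\delta)\zeta d_j^2$.*

*Proof.* See Appendix B.

We can now state the two properties that make $f_\nu$ a hard instance. The first is sufficient decrease at every point.

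**Lemma 3.** *In both cases, $f_\nu\in\mathcal D_\eta$.*

*Proof.* See Appendix C.

The second is that each gradient reveals at most one coordinate.

**Lemma 4.** *Let $0\le k<N$. If $y^{(i)}=d_i$ for all $i\ge k$, then $\nabla f_\nu(y)\in\operatorname{span}\{e_0,\dots,e_k\}$.*

*Proof.* See Appendix D.

## IV. Convergence Analysis

We return to general $L$ and begin with long steps.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there are $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$, $N\ge1$ and $n\ge2N+2$. For every $N$-step method on $\mathbb R^n$, there is $f\in\mathcal D_{\sqrt\kappa}\subset\mathcal D_{\rm ls}$ with $CL$-Lipschitz gradient such that $0<f(x_0)-f^*\le2\mu R_0^2$ and*

$$f(\hat x)-f^*\ge\frac{\mu R_0^2}2\Big(1-\frac{1+\varepsilon}{\sqrt\kappa}\Big)^N.$$

*Proof.* See Appendix E.

Let us compare this with [1]. The derivation there uses smoothness only to secure (3) and the initial bound $f(x_0)-f^*\le\frac L2R_0^2$. Both are available for the functions in Theorem 1, on which the exponent $\sqrt2$ is impossible. The faulty step is in the proof of [1, Lemma 3], where an upper bound on $\phi_{k+1}^*$ is adopted as its value although the induction needs a lower bound. Theorem 1 shows that no other choice of $\psi_k$ can repair the argument. It does not determine the rate of the algorithm in [1] with its step size $1/L$.

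For short steps, the limit is higher.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there are $\theta_0>0$ and $C$ with the following property. Let $1\le\eta\le\theta_0\sqrt\kappa$, $N\ge1$ and $n\ge2N+2$. For every $N$-step method on $\mathbb R^n$, there is $f\in\mathcal D_\eta$ with $CL$-Lipschitz gradient such that $0<f(x_0)-f^*\le2\mu R_0^2$ and*

$$f(\hat x)-f^*\ge\frac{\mu R_0^2}2\Big(1-(1+\varepsilon)\sqrt{\frac{2+1/\eta}\kappa}\Big)^N.$$

*Proof.* See Appendix E.

To match these bounds, we use the memory term $\psi_k(x)=\frac{\beta\mu}2\|x-x_k\|^2$. It is of the kind proposed in [1], but it is centered at $x_k$ and the analysis accounts for the step length. For $\eta=1$, the resulting exponent is not new: an indefinite quadratic term serves the same purpose in [13]. What we need here is the dependence on $\eta$.

> **Algorithm 1.** Choose $\beta\in[0,1)$ and set $v_0=x_0$. Let
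>
> $$\theta=\frac\eta{\sqrt\kappa},\qquad b=\sqrt{\frac{(1+\beta)(1+\beta\theta^2)}\kappa},\qquad\alpha=b-\frac{\beta\eta}\kappa,\qquad\rho=\frac1b-\frac\beta{1+\beta}.$$
>
> For $k=0,1,\dots$:
>
> 1. Set $y_k=(v_k+\rho x_k)/(1+\rho)$.
> 2. Set $x_{k+1}=y_k-\frac\eta L\nabla f(y_k)$.
> 3. Set $v_{k+1}=y_k+\frac{1-\alpha}b(y_k-x_k)-\frac b{(1+\beta)\mu}\nabla f(y_k)$.

**Theorem 3.** *Let $\kappa\ge4$, $1\le\eta\le\sqrt\kappa$ and $f\in\mathcal D_\eta$. If*

$$(1-\beta)^2\ge\theta^2\beta(3\beta-1),\tag{8}$$

*then Algorithm 1 satisfies*

$$f(x_N)-f^*\le\frac2{1-\beta}(1-\alpha)^N\big(f(x_0)-f^*\big).$$

*For $\beta=0$, the method is FGM, and the bound holds on $\mathcal D_{\rm ls}$ when Step 2 is an exact line search.*

*Proof.* See Appendix F.

For $\theta\le1/2$, the weight $\beta=1-2\theta$ satisfies (8) and gives $\alpha\sqrt\kappa\ge\sqrt{2-2\theta}-\theta$. Combining the three theorems yields the exponents announced in Section I.

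**Corollary 1.** *As $\kappa\to\infty$, both $c(\mathcal D_{\rm ls})$ and $c(\mathcal D_{\sqrt\kappa})$ tend to $1$. If $\eta\ge1$ and $\eta/\sqrt\kappa\to0$, then*

$$\sqrt2-o(1)\le c(\mathcal D_\eta)\le\sqrt{2+1/\eta}+o(1).$$

*In particular, $c(\mathcal D_\eta)\to\sqrt2$ if also $\eta\to\infty$.*

The step size in Theorem 1 cannot be shortened by a constant factor. Indeed, $\beta=1/3$ always satisfies (8), and

$$\alpha\sqrt\kappa=\sqrt{(1+\beta\theta)^2+\beta(1-\theta)^2}-\beta\theta.$$

This exceeds $1$ for every $\theta<1$. Memory therefore improves on the exponent $1$ at every fixed fraction of the step size $1/\sqrt{\mu L}$, and at that step size no method does.

## V. Conclusion and Discussion

Under sufficient decrease, the gain from memory depends on the length of the descent step. For deterministic methods in high dimension and $\kappa\to\infty$, the optimal exponent is $1$ when this length is unrestricted. It is $\sqrt2$ for a fixed step size much larger than $1/L$ and much smaller than $1/\sqrt{\mu L}$.

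Several questions remain. For the step size $1/L$, we locate the optimal exponent only between $\sqrt2$ and $\sqrt3$. A better ordered maximum in Lemma 1 may narrow this interval. For fixed $\theta\in(0,1)$, we do not know whether the best weight allowed by (8) gives the optimal exponent. Finally, we have not treated randomized methods.

## Appendix A: Proof of Lemma 1

We may replace $w$ by $w_+$. The subdifferential is the convex hull of the vectors $\frac\lambda2\nabla H_j(w)$ over the maximizing indices $j$. The claimed inequality defines a convex set of vectors $h$, so it suffices to treat one such index $j$.

Put $t=\eta\lambda$ and $S=\sum_{i<j}w_i^2$. The step multiplies $w_j$ by $1-t$ and the earlier coordinates by $1-t\omega$. It leaves the later coordinates unchanged. We must show that every $H_l$ ends at or below $H_j(w)-\Theta$, where

$$\Theta=\omega t(2-t)(w_j^2+\omega^2S).$$

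If $l\ge j$, then $H_l$ starts at or below $H_j(w)$ and decreases by at least

$$\omega t(2-t)w_j^2+\omega^2t(2-t\omega)S\ge\Theta.$$

If $l<j$, its new value is

$$(1-t\omega)^2H_l(w)\le H_j(w)-\omega t(2-t\omega)(w_j^2+\omega S)\le H_j(w)-\Theta.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

The pair $(s,0)$ is a subgradient, at $(x,\tau)$, of the jointly convex function minimized in (6), including its constraints. All constraints are polyhedral, so the sum and chain rules apply. The $x$-component gives the formula for $s$. The $\tau$-component says that the coefficients and the nonnegative multiplier of $\tau\ge0$ add up to $1$.

Each coefficient is at most $1$, so $A_j(x)-\tau\le\sigma m_j^2=(\sigma\zeta)\zeta d_j^2$. Since $\sigma\zeta=o(1)$, this proves (a).

If $j$ is low, then $B_j(x)-A_j(x)\le-\delta^2\zeta d_j^2$. Together with (a), this gives the inequality in (b). Hence $w_j<0$, which forces $h_j=0$.

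If $j$ is high, then (a) and completing the square give

$$\phi\ge m_jx^{(j)}+\frac q2\|x-z_j\|^2-\frac q2\|z_j\|^2-\frac{\delta^2}2\zeta d_j^2.$$

Using (5) and $x^{(j)}\ge(1-2\delta)d_j$, we obtain (c). $\blacksquare$

## Appendix C: Proof of Lemma 3

It suffices to prove that

$$f_0(x-\eta g)\le f_0(x)-\tfrac12\|g\|^2\quad\text{for all }x\text{ and all }g\in\partial f_0(x).\tag{9}$$

Indeed, if $p$ attains the minimum in (7) and $g=\nabla f_\nu(y)$, then (9) gives

$$f_\nu(y-\eta g)\le f_0(p-\eta g)+\frac{\|y-p\|^2}{2\nu}\le f_\nu(y)-\tfrac12\|g\|^2.$$

Write $g=qx+s$ and use the notation of Lemma 2.

**Step 1: Inner products.** Let $\xi_j(t)=tm_je_j-qz_j$, so that $\nabla A_j=\xi_j(1)$ and $\nabla B_j=\xi_j(1+\delta)$. For $t,t'\in\{1,1+\delta\}$, equation (5) gives

$$
\begin{aligned}
\langle\xi_i(t),\xi_j(t')\rangle&=-q\zeta d_j^2(t'-\chi)\qquad(i<j),\\
\langle\xi_j(t),\xi_j(t')\rangle&=m_j^2\big(tt'-\chi a(t+t'-\chi)\big).
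\end{aligned}\tag{10}
$$

Products with distinct indices are nonpositive, and those with equal indices are positive. Also $m_j\le\|\nabla B_j\|\le(1+\delta)m_j$. It follows that

$$\|s^B\|\le(1+\delta)\|h\|.\tag{11}$$

Let $T$ be the matrix with rows $\nabla A_j^\top/m_j$, so that $s^A=T^\top u_+/\sigma$. By (10),

$$TT^\top=(1-\chi a)I-\chi(1-\chi)a\,\big[r^{|i-j|/2}\big]_{i,j}.\tag{12}$$

The bracketed matrix is positive semidefinite, since it is the Gram matrix of the vectors $z_j/\|z_j\|$. Hence $\|T\|\le1$.

Now set

$$D=\frac{1+\delta-\chi}{1-\chi/2-3\delta}\,\phi.$$

The numbers $d_j$ decrease for $j<N$. By Lemma 2(c), every product in (10) that involves a high index is therefore at least $-qD$.

**Step 2: The pieces after the step.** Let

$$x'=x-\eta g=(1-\eta q)x-\eta s,\qquad\tau'=(1-\eta q)\tau+\eta qD\ge0,$$

and let $u',w'$ correspond to $(x',\tau')$. Every piece $P\in\{A_l,B_l\}$ has $P(0)\le0$, so

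$$P(x')-\tau'\le(1-\eta q)(P(x)-\tau)-\eta\big(\langle\nabla P,s\rangle+qD\big).\tag{13}$$

If $l$ is high, then $\langle\nabla B_l,s\rangle\ge m_lh_l-qD$, because the coefficients of $s$ add up to at most $1$. If $l$ is low, then $h_l=0$ and $\langle\nabla B_l,s\rangle\ge-q\zeta d_l^2$. In that case, Lemma 2(b) and $\eta q=o(1)$ make the right-hand side of (13) negative for $P=B_l$. Altogether,

$$w'\le w_+-\eta h.\tag{14}$$

Only high indices occur in $s^B$, so $\langle\nabla A_l,s^B\rangle+qD\ge0$ for every $l$. Since $\eta\ge1$ and $D\ge0$, inequality (13) gives both

$$u'\le u_+-\eta Ts^A\qquad\text{and}\qquad u'\le u_+-T(\eta s^A+s^B).\tag{15}$$

Using $\tau'$ as a candidate in (6), we obtain

$$
\begin{aligned}
f_0(x)-f_0(x')\ge{}&\eta q\big(\langle g,x\rangle+\tau-D\big)-\frac{\eta^2q}2\|g\|^2\\
&+E(u)-E(u')+F(w)-F(w').
\end{aligned}\tag{16}
$$

By convexity, $\langle s,x\rangle\ge G(x)-G(0)\ge\tau$. Hence

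$$\langle g,x\rangle+\tau\ge2\phi.\tag{17}$$

**Step 3: Case I.** By (14), $F(w')=F(w)=0$. By (12), $\eta Ts^A=\eta\delta(1-a)u_+\ge u_+$, so (15) gives $E(u')=0$. Also $D=O(\delta)\phi$, $\eta q\ge\sqrt q$ and $\eta^2q=1+o(1)$. With $K=E(u)+2\sqrt q\,\phi$, inequalities (16) and (17) give

$$f_0(x)-f_0(x')\ge(1-O(\delta))K-\big(\tfrac12+o(1)\big)\|g\|^2.$$

The three parts of $g$ satisfy

$$\|qx\|^2\le2q\phi,\qquad\|s^A\|^2\le2\delta E(u),\qquad\|s^B\|^2\le\frac{(1+\delta)^2\zeta\phi}{1/2-3\delta}.$$

The last bound follows from Lemma 2(c), since $s^B$ combines vectors $\nabla B_j$ with high indices and total weight at most $1$. Here $\zeta=(1+o(1))\sqrt q/c$. The triangle and Cauchy–Schwarz inequalities thus give

$$\|g\|^2\le\big(1/c+O(\delta)+o(1)\big)K.$$

Consequently, $f_0(x)-f_0(x')\ge(c-\frac12-O(\delta)-o(1))\|g\|^2$. Since $c=1+\varepsilon$, this proves (9).

**Step 4: Case II.** Lemma 1, (14) and (11) give

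$$F(w)-F(w')\ge\frac\vartheta2\|h\|^2\ge\big(\tfrac12+3\delta\big)\|s^B\|^2.$$

The second inequality in (15), with $\|T\|\le1$ and $\sigma=\eta/\delta$, gives

$$
\begin{aligned}
E(u)-E(u')&\ge\langle s^A,\eta s^A+s^B\rangle-\frac{\|\eta s^A+s^B\|^2}{2\sigma}\\
&\ge(1-\delta)\eta\|s^A\|^2+\langle s^A,s^B\rangle-\delta\|s^B\|^2.
\end{aligned}
$$

The sum of these two decreases is at least

$$\tfrac12\|s\|^2+2\delta\big(\|s^A\|^2+\|s^B\|^2\big)\ge\big(\tfrac12+\delta\big)\|s\|^2.$$

For small $\delta$, we have $D\le\frac34\phi$. Moreover,

$$\tfrac12\|g\|^2=\tfrac12\|s\|^2+q\big(\langle g,x\rangle+\tau\big)-q\phi,\qquad\tfrac12\|g\|^2\le\|s\|^2+2q\phi.$$

Substituting into (16) and using (17), we find

$$f_0(x)-f_0(x')-\tfrac12\|g\|^2\ge\big(\tfrac54\eta-1\big)q\phi+\delta\|s\|^2-\eta^2q\big(\|s\|^2+2q\phi\big).$$

The right-hand side is nonnegative because $\eta\ge1$ and $\eta^2q=o(1)$. This proves (9). $\blacksquare$

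## Appendix D: Proof of Lemma 4

**Step 1: Truncation.** Define $f_{0,k}$ as in (6), but keep only the indices $j\le k$ and minimize over all $\tau\in\mathbb R$. Then $f_{0,k}\le f_0$. The subgradient formula and parts (a) and (b) of Lemma 2 hold for $f_{0,k}$ with the same proof. The coefficients now add up to exactly $1$.

The retained pieces depend on the coordinates beyond $k$ only through the common term $-q\langle z_{k+1},x\rangle$. Shifting $\tau$ by this term shows that $f_{0,k}(x)$ equals $\frac q2\sum_{i>k}(x^{(i)}-d_i)^2$ plus a function of $x^{(0)},\dots,x^{(k)}$.

Let $p$ minimize $f_{0,k}(\cdot)+\|y-\cdot\|^2/(2\nu)$. Then $p^{(i)}=d_i$ for $i>k$. It suffices to prove $f_0(p)=f_{0,k}(p)$, because $p$ then attains the minimum in (7) and $\nabla f_\nu(y)=(y-p)/\nu$.

Coordinate $k$ of the optimality condition for $p$ gives

$$\frac{d_k-p^{(k)}}\nu\le q\big(p^{(k)}-d_k\big)+2m_k.$$

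Hence $p^{(k)}\ge d_k-2\nu m_k$. Put $\ell_j=(1-\chi+\delta^2)\zeta r^j$. For $k<l<N$, we have

$$B_l(p)=\ell_l,\qquad A_l(p)=(1-\chi)\zeta r^l\le\ell_l.$$

The slope of $B_k$ in coordinate $k$ lies in $[0,2m_k]$, so $B_k(p)\ge\ell_k-\delta^2m_k^2$. Also

$$\ell_l-\ell_{l+1}=\frac a\zeta(1-\chi+\delta^2)m_l^2,\qquad\frac a\zeta=(1-o(1))\chi c^2\ge1.$$

With $\Delta=(1-\chi)a/\zeta$, we conclude that

$$B_l(p)-\ell_{l+1}\ge\Delta m_l^2\qquad(k\le l<N).\tag{18}$$

Let $\tau$ attain the minimum that defines $f_{0,k}(p)$, and let $u,w$ correspond to $(p,\tau)$. If $\tau\ge\ell_{k+1}$, then $\tau>0$ and $u_l,w_l\le0$ for all $l>k$. Restoring these indices changes neither $E$ nor $F$, so $f_0(p)=f_{0,k}(p)$. This settles Case I, where $\tau\ge B_k(p)\ge\ell_{k+1}$.

It remains to treat Case II with $\tau<\ell_{k+1}$. Here $w_k>0$ and $\Delta=(1-o(1))c^2/4$.

**Step 2: A bound on $w_k$.** Let $M=\max_ip^{(i)}/d_i$. By (5), $q\langle z_i,p\rangle\le\frac M2\zeta d_i^2$ for $i<N$. For $i\le k$, Lemma 2(a) and $\tau<\ell_k$ therefore give

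$$\frac{p^{(i)}}{d_i}\le\frac{r^{k-i}}2+\frac{3\delta^2}2+\frac M2.$$

The ratios with $i>k$ equal $1$, so $M\le1+3\delta^2$. Substituting this back shows that every high index $i\le k$ satisfies

$$r^{k-i}\ge1-4\delta-6\delta^2\ge1-5\delta.\tag{19}$$

The vector $h$ in Lemma 2 is a convex combination of the nonnegative vectors $\frac\lambda2\nabla H_j$, over the indices $j$ that maximize $H_j$ among $j\le k$. Since $\sum_ih_i/m_i\le1$, one of these indices has $\lambda(w_j)_+\le m_j$. From $H_j\ge H_k$, we get $w_j\ge w_k>0$. Thus $j$ is high by Lemma 2(b), and (19) gives

$$w_k\le\frac{m_j}\lambda\le Wm_k,\qquad W:=\frac1{\lambda(1-5\delta)}\le2\eta.$$

Since $\eta\zeta=o(1)$, it follows that

$$\tau=B_k(p)-m_kw_k\ge\ell_k-(\delta^2+W)m_k^2\ge\tfrac12\zeta r^k.$$

Hence $\tau>0$ and $u_l\le0$ for all $l>k$.

**Step 3: The later sharp pieces.** We first check that

$$1-\Delta/W\le\sqrt{r(1-\omega)}\qquad\text{and}\qquad1-\omega\le r.\tag{20}$$

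Put $t=1/(4\eta)\le1/4$, $\omega_0=4t/(1+t)$ and $\Gamma=1-\sqrt{1-\omega_0}$. We have

$$(1+t)(1-2t-t^2)^2=1-3t-t^2(2-6t-5t^2-t^3)\le1-3t.$$

Therefore

$$\Gamma\le2t+t^2\le2t(1-t)(1+2t)=\frac\lambda4\Big(2+\frac1\eta\Big),$$

and so $\Delta/W\ge(1+\varepsilon)^2(1-5\delta)(1-o(1))\Gamma$.

On the other hand, $\omega=(1+O(\delta))\omega_0$, $\omega_0\le4/5$ and $\Gamma\ge\omega_0/2\ge2/(5\eta)$. As $\eta a=o(1)$, these give $a\le\omega$ and

$$1-\sqrt{r(1-\omega)}\le1-\sqrt{1-\omega}+a\le\big(1+O(\delta)+o(1)\big)\Gamma.$$

This proves (20).

Now let $k\le l<N-1$ and suppose that $w_l\le Wm_l$. By (18),

$$\sqrt r\,w_{l+1}\le w_l-\Delta m_l.$$

If $w_l\le0$, then $w_{l+1}\le0$. Otherwise, the right-hand side is at most $(1-\Delta/W)w_l$. In either case, (20) yields

$$(w_{l+1})_+\le\sqrt{1-\omega}\,(w_l)_+\le Wm_{l+1}.$$

By induction from $l=k$, this holds for all $k\le l<N-1$. Consequently,

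$$H_{l+1}(w)-H_l(w)=(w_{l+1})_+^2-(1-\omega)(w_l)_+^2\le0.$$

Restoring the indices beyond $k$ again changes neither $E$ nor $F$, so $f_0(p)=f_{0,k}(p)$. $\blacksquare$

## Appendix E: Proof of Theorems 1 and 2

We use Case I for Theorem 1 and Case II for Theorem 2, together with the resisting oracle argument of [4], [18]. Translate so that $x_0=0$. For a matrix $U$ with orthonormal columns $U_0,\dots,U_N\in\mathbb R^n$, let

$$f(x)=f_\nu(z_0+U^\top x)+\frac\mu2\|x-UU^\top x\|^2.$$

The two terms act on orthogonal subspaces. The second satisfies (4), because $2\eta-\eta^2\mu\ge1$. Hence $f\in\mathcal D_\eta$ by Lemma 3, and its gradient is Lipschitz with constant $C=4/\delta^2$. Also $f^*=0$ and $R_0^2=\|z_0\|^2=1/a$.

At $z_0$, all pieces are at most $(1-\chi+\delta^2)\zeta$. Taking this value as $\tau$ in (6) gives

$$f(x_0)\le f_0(z_0)\le\big(\tfrac32+2\delta^2\big)qR_0^2\le2\mu R_0^2.$$

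We choose the columns while the method runs, and we treat its output as $y_N$. Once $y_k$ is announced, choose a unit vector $U_k$ orthogonal to $y_0,\dots,y_k$ and to $U_0,\dots,U_{k-1}$. This is possible because $n\ge2N+2$.

For $k<N$, Lemma 4 shows that $\nabla f(y_k)$ lies in $\operatorname{span}\{y_k,U_0,\dots,U_k\}$ and does not depend on the later columns. The values of $f$ on $\operatorname{span}\{y_i,U_i:i\le k\}$ do not depend on them either. All the information in Definition 2 is therefore consistent with the final function.

Finally, $U_N$ is orthogonal to $\hat x$, so the last coordinate of $z_0+U^\top\hat x$ equals $d_N$. Strong convexity gives

$$f(\hat x)-f^*\ge\frac\mu2d_N^2=\frac{\mu R_0^2}2\big(1-c\sqrt\mu\big)^N.$$

Multiplying $f$ by $L$ gives the statements for general $L$. $\blacksquare$

## Appendix F: Proof of Theorem 3

Normalize so that $L=1$, $x^*=0$ and $f^*=0$. Put $\gamma=(1+\beta)\mu$ and

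$$V_k=f(x_k)-\psi_k(x^*)+\frac\gamma2\|v_k\|^2.$$

Write $y=y_k$, $g=\nabla f(y)$ and $d=y-x_k$, so that $v_k=y+\rho d$. The assumptions give $0<\alpha<1$. Apply (2) at $x_k$ and $x^*$ with weights $1-\alpha$ and $\alpha$, and then apply (3). This gives

$$f(x_{k+1})\le(1-\alpha)\Big(f(x_k)+\langle g,d\rangle-\frac\mu2\|d\|^2\Big)+\alpha\Big(\langle g,y\rangle-\frac\mu2\|y\|^2\Big)-\frac12\|g\|^2.$$

Insert this bound into $V_{k+1}$ and expand the squares. The parameters satisfy

$$\gamma\rho+\beta\mu=\gamma/b,\qquad\alpha+\beta\mu\eta=b,\qquad1+\beta\mu\eta^2=b^2/\gamma.$$

Because of these identities, all terms containing $y$ or $g$ cancel. What remains is

$$(1-\alpha)V_k-V_{k+1}\ge\frac{1-\alpha}2\Big[(1-\beta)\mu+\frac{\beta^2\mu^2}\gamma+\frac{\mu\big((1-\beta)b-\beta\eta\gamma\big)}{b^2}\Big]\|d\|^2.$$

After squaring, the inequality $(1-\beta)b\ge\beta\eta\gamma$ is exactly (8). Hence $V_{k+1}\le(1-\alpha)V_k$.

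Strong convexity gives $V_N\ge(1-\beta)f(x_N)$ and $V_0=f(x_0)+\frac\mu2R_0^2\le2f(x_0)$, which proves the bound. For $\beta=0$, the point $x_{k+1}$ enters the one-step estimate only through (3). This is the classical argument of [3], and it applies on $\mathcal D_{\rm ls}$. $\blacksquare$
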